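\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dq}[1]{\underline{\bm{#1}}}
\newcommand{\q}[1]{\bm{#1}}
\newcommand{\kk}{\hat{k}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ax}[1]{[\![#1]\!]}

\begin{document}
\begin{frontmatter}

\title{Smooth pose consensus based on rotation--translation coupling with application to decentralized formation control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that, for velocity-controlled rigid bodies, unwinding can be removed from almost global pose consensus by coupling rotation to translation. We construct two smooth, static, pairwise protocols that do not depend on the network and have the same linearization as the logarithmic dual quaternion protocol of Savino et al. The first uses relative attitudes, and relative positions expressed in common axes. It converges exponentially from almost every initial condition on each directed graph with a spanning tree and on each uniformly rooted switching network. The second uses only relative poses. It converges from almost every initial condition on each fixed connected undirected graph, and also on each uniformly rooted network when a chosen body axis of all agents starts in a common open hemisphere. The exceptional null sets depend on the network, and the transients are not uniformly bounded. We also prove that every smooth static pairwise protocol with this linearization, and a uniformly quadratic remainder, needs $\Omega(\log n)$ motion to untwist a ring of $n$ agents whose neighbors start $O(1/n)$ apart. Motion is measured by the time integral of the largest speed. The second protocol attains this order on an explicit configuration.
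\end{abstract}
\end{frontmatter}

\section{Introduction}

Robots that carry a load together or hold a formation have to agree on a position and an attitude, although each of them observes only some of the others. For positions the problem is well understood. Linear averaging converges on every directed graph with a spanning tree and tolerates switching \cite{moreau}. Attitudes are harder, because the rotation group is not a vector space and contains loops that cannot be contracted.

Savino, Pimenta, Shah and Adorno \cite{savino} recover the linear theory for poses by averaging the logarithms of unit dual quaternions. Their protocol is static, needs no knowledge of the graph, and converges whenever there is a directed spanning tree and no agent starts at the singularity of the logarithm. It has two drawbacks. Every agent must know its attitude in a common frame, and the protocol \emph{unwinds}: two agents that start arbitrarily close to each other, on opposite sides of the singularity, may each turn through almost a full revolution. The authors leave unwinding to future work on discontinuous or hybrid controllers. Such controllers are indeed needed for convergence from \emph{every} initial condition \cite{bhat,kussaba}; see \cite{mayhew,lin} for work on global synchronization. The guarantee in \cite{savino}, however, already excludes a null set. We ask whether an almost global guarantee is compatible with a smooth protocol that does not unwind.

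Known smooth protocols give up something else. Those analyzed for switching directed graphs by Thunberg et al.\ \cite{thunbergSE3} need the attitudes to start in a ball. Gradient flows on $\mathrm{SO}(3)$ have stable twisted states on large rings, which Markdahl \cite{markdahl} traces to the failure of simple connectivity. Tron et al.\ \cite{tron} destabilize these states on undirected graphs by means of a parameter that depends on the graph. Markdahl, Thunberg and Gon\c{c}alves \cite{mtg} prove that no tuning is needed on the two-sphere. They then split an attitude into a direction and an angle about it, but their protocol for the angle needs a bound on the number of agents. Finally, dynamic protocols achieve almost global convergence by running linear consensus on auxiliary variables that are stored and communicated \cite{scardovi,sarlette}. The closest to our work is the QR approach of Thunberg, Markdahl and Gon\c{c}alves \cite{qr}, which covers directed graphs with a spanning tree and on $\mathrm{SO}(3)$ uses three auxiliary scalars per agent.

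In these works, as in \cite{savino}, the attitudes evolve independently of the positions. Our starting point is that the positions can do the job of the auxiliary variables. A rotation by $\theta$ about a line and a displacement by $d$ along it form one complex number, of modulus $e^{d}$ and argument $\theta$. If these numbers are averaged linearly, a twisted ring of agents untwists by sliding along the line. Dual quaternion algebra lets us carry this out when the agents' lines differ and there is no common frame.

\subsection{Statement of Contributions and Paper Organization}

We work with \emph{regular} protocols (Definition~\ref{def:regular}). They are smooth, static, pairwise and independent of the network, they ignore the signs of dual quaternions, and they agree with the protocol of \cite{savino} to first order. Under a regular protocol, agents that start in a small ball never leave it, so there is no unwinding. The contributions are as follows.
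\begin{enumerate}
\item We construct an analytic regular protocol that converges exponentially from almost every initial condition on each uniformly rooted network, including each directed graph with a spanning tree (Theorem~\ref{thm:common}). It uses no more information than the protocol of \cite{savino}.
\item We construct a regular protocol that uses only relative poses. It converges from almost every initial condition on each fixed connected undirected graph. On uniformly rooted networks it converges from almost every initial condition in which a chosen body axis of all agents lies in a common open hemisphere (Theorem~\ref{thm:screw}). One auxiliary scalar per agent removes the hemisphere condition (Corollary~\ref{cor:memory}).
\item We prove two limits of this improvement. A regular protocol based on relative poses can untwist a large ring only by separating agents that initially share their position and axis (Proposition~\ref{prop:detour}). Moreover, every regular protocol needs $\Omega(\log n)$ motion to untwist a ring whose neighbors start $O(1/n)$ apart (Theorem~\ref{thm:log}), and our second protocol attains this order on an explicit configuration.
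\end{enumerate}
To our knowledge, no regular protocol with either almost global guarantee has been published. The use of a radial variable to make a protocol on a sphere linear comes from \cite{scardovi,sarlette,qr,lifting}, and the splitting of an attitude comes from \cite{mtg}. What is new is the use of physical displacements as the radial variables, the mapping that makes this possible without a common frame, and the logarithmic lower bound. Unlike in \cite{savino}, our exceptional null sets depend on the network, and positions may leave their initial convex hull.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:axial} introduces the axial mapping. Section~\ref{sec:protocols} presents the protocols and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:formation} treats formation control, Section~\ref{sec:example} solves an example in closed form, and Section~\ref{sec:conclusion} concludes.

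\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Algebraic Graph Theory}

A \emph{network} on $n$ agents is a family of bounded, piecewise continuous weights $a_{ij}(t)\ge0$, where $a_{ij}>0$ means that agent $i$ observes agent $j$. It is \emph{uniformly rooted} if there are $T,\delta>0$ and a fixed agent such that, for every $t$, the graph with an edge from $j$ to $i$ whenever $\int_t^{t+T}a_{ij}>\delta$ has a directed spanning tree rooted at that agent. For constant weights this means that the graph has a directed spanning tree. The property is preserved when the weights are multiplied by continuous functions that lie between two positive constants.

For $\q y=(\q y_1,\dots,\q y_n)$ with $\q y_i\in\mathbb R^d$, let $\|\q y\|=\max_i|\q y_i|$ and $D(\q y)=\max_{i,j}|\q y_i-\q y_j|$. The transition matrix $\q\Psi(t,s)$ of $\dot{\q y}_i=\sum_ja_{ij}(\q y_j-\q y_i)$ is stochastic, so it does not increase $\|\cdot\|$. By Moreau's theorem \cite[Theorem~1]{moreau}, for a uniformly rooted network there are $K,\lambda>0$ such that
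\begin{equation}\label{eq:moreau}
D(\q\Psi(t,s)\q y)\le Ke^{-\lambda(t-s)}D(\q y),\qquad t\ge s.
\end{equation}

\subsection{Dual quaternions, twists and lines}

As in \cite{savino}, a pose is represented by a unit dual quaternion $\dq x=\q r+\varepsilon\frac12\q p\q r$, where $\q r=\cos(\phi/2)+\q n\sin(\phi/2)$ is the attitude, $\q p$ is the position and $\varepsilon^2=0$. The elements $\pm\dq x$ represent the same pose. We fix an arbitrary unit of length and identify pure quaternions with $\mathbb R^3$ and pure dual quaternions with $\mathbb R^6$, with their Euclidean norms. Inner and cross products extend to pure dual quaternions by bilinearity over the dual numbers.

The input of agent $i$ is its twist in the body frame:
\[
\dot{\dq x}_i=\tfrac12\dq x_i\dq\xi_i,\qquad
\dq\xi_i=\q\omega_i+\varepsilon\,\q r_i^*\dot{\q p}_i\q r_i .
\]
We write $\dq x_{ij}=\dq x_i^*\dq x_j$ for the relative pose and $\q r_{ij}=\q r_i^*\q r_j$ for the relative attitude. The $\kk$-axis of agent $i$ is the Pl\"ucker line
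\[
\dq l_i=\dq x_i\kk\dq x_i^*=\q v_i+\varepsilon\q m_i,
\]
with unit direction $\q v_i=\q r_i\kk\q r_i^*$ and moment $\q m_i=\q p_i\times\q v_i$.

For a pose with rotation angle $\phi<\pi$, let $\zeta(\dq x)=\phi\q n+\varepsilon\q p$. This is twice the logarithm used in \cite{savino}, taken for the representative with $\operatorname{Re}\q r>0$. It is a chart around the identity, in which $\dq x=1+\frac12\zeta+O(|\zeta|^2)$. Since $\dot{\dq x}_{ij}=\frac12(\dq x_{ij}\dq\xi_j-\dq\xi_i\dq x_{ij})$, for $|\zeta(\dq x_{ij})|\le1$ we have
\begin{equation}\label{eq:edge}
\tfrac{d}{dt}\zeta(\dq x_{ij})=\dq\xi_j-\dq\xi_i+O\big(|\zeta(\dq x_{ij})|\,(|\dq\xi_i|+|\dq\xi_j|)\big).
\end{equation}

A solution \emph{reaches consensus} if it exists for all $t\ge0$ and every $\dq x_{ij}$ tends to $\pm1$. It does so \emph{exponentially} if all poses converge exponentially to one constant pose. A maximal solution is \emph{bounded} if its positions are bounded, and it then exists for all $t\ge0$. ``Almost every'' refers to Haar measure on $\mathrm{SE}(3)^n$, or to smooth volume on the submanifold under discussion.

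\subsection{Regular protocols}

\begin{defn}\label{def:regular}
A protocol is \emph{regular} if it has the form $\dq\xi_i=\sum_ja_{ij}F(\dq x_i,\dq x_j)$, where $F$ is smooth, does not depend on $n$ or on the network, is unchanged when either argument changes sign, and satisfies
\[
|F(\dq x,\dq x')-\zeta(\dq x^*\dq x')|\le C|\zeta(\dq x^*\dq x')|^2
\quad\text{whenever }|\zeta(\dq x^*\dq x')|\le1,
\]
for some constant $C$. It is \emph{frame-free} if $F$ depends only on $\dq x^*\dq x'$.
\end{defn}

The next result is the precise sense in which regular protocols do not unwind.

\begin{prop}\label{prop:ball}
For each regular protocol there is $\rho_0>0$ with the following property. For every $\rho\le\rho_0$, every pose $\dq x_0$ and every network, the set where $|\zeta(\dq x_0^*\dq x_i)|\le\rho$ for all $i$ is forward invariant.
\end{prop}

\begin{proof}
Put $\q y_i=\zeta(\dq x_0^*\dq x_i)$. The map $\q w\mapsto\zeta(\dq x_0^*\dq x_i\,\zeta^{-1}(\q w))$ sends $0$ to $\q y_i$ and $\zeta(\dq x_{ij})$ to $\q y_j$, and its derivative at $0$ sends $\dq\xi_i$ to $\dot{\q y}_i$. Taylor's formula and regularity give constants $\rho_1,C_1$, depending only on $F$, such that for $\|\q y\|\le\rho_1$
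\[
\dot{\q y}_i=\sum_ja_{ij}(\q y_j-\q y_i+\q b_{ij}),\qquad|\q b_{ij}|\le C_1|\q y_j-\q y_i|^2 .
\]
If $|\q y_i|=\|\q y\|$, then $\ip{\q y_i,\q y_j-\q y_i}\le-\frac12|\q y_j-\q y_i|^2$. Hence $\ip{\q y_i,\dot{\q y}_i}\le0$ when also $|\q y_i|\le1/(2C_1)$. Any $\rho_0<\min\{\rho_1,1/(2C_1)\}$ will do.
\end{proof}

\section{The axial mapping}\label{sec:axial}

We identify $\operatorname{span}\{1,\kk\}$ with $\mathbb C$, and write $\Re w$ and $\Im w$ for the two real coefficients of $w\in\mathbb C$. The unit dual quaternions that commute with $\kk$ are the \emph{axial screws}
\[
\dq s(\theta,d)=e^{\kk\theta/2}\big(1+\varepsilon\tfrac12d\kk\big),\qquad\theta,d\in\mathbb R,
\]
and they form a commutative group. Two poses have the same line if and only if they differ by an axial screw on the right. To $w\in\mathbb C$ we associate the axial twist
\[
\ax{w}=(\Im w+\varepsilon\,\Re w)\,\kk .
\]

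Deleting the $\hat\imath$ and $\hat\jmath$ coefficients of $\dq x$ leaves an element $\alpha+\varepsilon\beta$ with $\alpha,\beta\in\mathbb C$. Here $\alpha=\alpha(\q r)$ depends only on the attitude, and it vanishes exactly when $\q r$ reverses the $\kk$-axis. The \emph{axial mapping} is
\begin{equation}\label{eq:W}
W(\dq x)=\alpha^2\exp\left(\frac{2\Im(\beta\alpha^*)+|\alpha|^2-1}{|\alpha|^2}\right),
\end{equation}
with $W(\dq x)=0$ when $\alpha=0$.

\begin{lem}\label{lem:W}
The mapping $W$ is smooth on all unit dual quaternions, and $W(-\dq x)=W(\dq x)$. Moreover:
\begin{enumerate}
\item[(a)] $W(\dq s(\theta,d))=e^{d+\kk\theta}$, and $W(\dq s\,\dq x\,\dq s')=W(\dq s)W(\dq x)W(\dq s')$ for all axial screws $\dq s,\dq s'$;
\item[(b)] a curve of axial screws satisfies $\dot{\dq s}=\frac12\dq s\ax w$ if and only if $z=W(\dq s)$ satisfies $\dot z=wz$;
\item[(c)] near the identity, $\kk\times(\dq x\kk\dq x^*)+\ax{W(\dq x)-1}=\zeta(\dq x)+O(|\zeta(\dq x)|^2)$.
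\end{enumerate}
\end{lem}

\begin{proof}
Near a point with $\alpha=0$, the numerator in \eqref{eq:W} is at most $-\frac12$. Every derivative of $W$ is then bounded by a negative power of $|\alpha|$ times $e^{-1/(2|\alpha|^2)}$, so $W$ is smooth. Sign invariance is clear.

Multiplication by elements of $\mathbb C$, on either side, preserves both $\mathbb C$ and $\operatorname{span}\{\hat\imath,\hat\jmath\}$. Therefore multiplying $\dq x$ by $\dq s(\theta,d)$, on either side, replaces $(\alpha,\beta)$ by $e^{\kk\theta/2}(\alpha,\beta+\frac12d\kk\alpha)$. This multiplies $\alpha^2$ by $e^{\kk\theta}$ and adds $d$ to the exponent. Since $W(1)=1$, (a) follows. Item (b) follows from $\dot{\dq s}=\frac12\dq s\,(\dot\theta+\varepsilon\dot d)\kk$.

For (c), let $n_3$ and $p_3$ be the $\kk$ coefficients of $\q n$ and $\q p$. To first order, $\alpha=1+\frac12\phi n_3\kk$ and $\beta=\frac12p_3\kk$, so $\ax{W-1}=(\phi n_3+\varepsilon p_3)\kk$. Also to first order, $\dq x\kk\dq x^*=\kk+\zeta\times\kk$. Finally, $\kk\times(\zeta\times\kk)=\zeta-(\phi n_3+\varepsilon p_3)\kk$.
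\end{proof}

Item (a) is the essential property. It holds exactly for every $\dq x$, and not only when the two lines being compared are close.

\section{Consensus Protocols}\label{sec:protocols}

Both protocols are cascades. The first stage brings the axes together. The second stage is exactly linear in suitable complex variables, with coefficients supplied by the first.

\subsection{Perturbed Linear Consensus}

\begin{lem}\label{lem:linear}
Let the network be uniformly rooted, and let the $d\times d$ matrices $\q E_{ij}(t)$ be piecewise continuous and exponentially decaying. Consider
\[
\dot{\q y}_i=\sum_ja_{ij}(\q y_j-\q y_i)+\sum_j\q E_{ij}(t)\q y_j,\qquad\q y_i\in\mathbb R^d .
\]
\begin{enumerate}
\item[(a)] In every solution, all $\q y_i$ converge exponentially to a common limit.
\item[(b)] For each $\rho>0$, the set of $\q y(0)$ with $\|\q y(0)\|\le\rho$ and $\inf_{i,t}|\q y_i(t)|<\eta$ has measure $O(\eta^{d-1})$ as $\eta\to0$. In particular, if $d\ge2$, then $\inf_{i,t}|\q y_i(t)|>0$ for almost every $\q y(0)$.
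\end{enumerate}
\end{lem}

\begin{proof}
See \ref{app}.
\end{proof}

\subsection{Pose Consensus with Common Axes}

Suppose that agent $i$ knows $\q r_{ij}$ and the three coordinates $(\Delta^{(1)}_{ij},\Delta^{(2)}_{ij},\Delta^{(3)}_{ij})$ of $\q p_j-\q p_i$ in common axes, and commands its linear velocity in those axes. This information is available in \cite{savino}. Note that $\ip{\q v_i,\q v_j}$ is a function of $\q r_{ij}$. Consider the protocol
\begin{equation}\label{eq:common}
\begin{aligned}
\q\omega_i&=\sum_ja_{ij}\Big(e^{\Delta^{(1)}_{ij}}\,\kk\times(\q r_{ij}\kk\q r_{ij}^*)+e^{\Delta^{(2)}_{ij}}\,\Im\big(\alpha(\q r_{ij})^2\big)\kk\Big),\\
\dot p^{(1)}_i&=\sum_ja_{ij}\Big(e^{\Delta^{(1)}_{ij}}\ip{\q v_i,\q v_j}-1\Big),\\
\dot p^{(2)}_i&=\sum_ja_{ij}\Big(e^{\Delta^{(2)}_{ij}}\,\Re\big(\alpha(\q r_{ij})^2\big)-1\Big),\qquad
\dot p^{(3)}_i=\sum_ja_{ij}\Delta^{(3)}_{ij}.
\end{aligned}
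\end{equation}

\begin{thm}\label{thm:common}
Protocol \eqref{eq:common} is regular and real analytic. On every uniformly rooted network, each bounded solution reaches consensus exponentially, and the solution is bounded for almost every initial condition.
\end{thm}

\begin{proof}
The right-hand sides are analytic, and even in $\q r_i$ and in $\q r_j$. By the expansions in the proof of Lemma~\ref{lem:W}(c), the summand of $\q\omega_i$ is the angular part of $\zeta(\dq x_{ij})$ and the summand of $\dot{\q p}_i$ is $\q p_j-\q p_i$, up to second-order terms that are uniform in $\dq x_i$. Since $\q r_i^*(\q p_j-\q p_i)\q r_i$ is the translation of $\dq x_{ij}$, the protocol is regular.

\emph{Directions.} The $\kk$ component of $\q\omega_i$ does not move $\q v_i$. Hence
\[
\dot{\q v}_i=\q\eta_i\times\q v_i=\sum_ja_{ij}e^{\Delta^{(1)}_{ij}}\big(\q v_j-\ip{\q v_i,\q v_j}\q v_i\big),
\qquad
\q\eta_i=\sum_ja_{ij}e^{\Delta^{(1)}_{ij}}\,\q v_i\times\q v_j .
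\]
Together with the equation for $p^{(1)}_i$, this shows that $\q g_i=e^{p^{(1)}_i}\q v_i$ satisfies
\begin{equation}\label{eq:g}
\dot{\q g}_i=\sum_ja_{ij}(\q g_j-\q g_i).
\end{equation}
By Lemma~\ref{lem:linear}(b), $\inf_{i,t}|\q g_i(t)|>0$ for almost every $\q g(0)$. This also holds along every bounded solution. Fix such a $\q g(0)$. The $\q g_i$ converge exponentially to a common nonzero vector. Thus the $p^{(1)}_i$ and the $\q v_i$ converge exponentially to common limits, and $\q\eta_i$ decays exponentially.

\emph{Reference attitudes.} Choose unit quaternions $\tilde{\q r}_i(0)$ that send $\kk$ to $\q v_i(0)$, and solve $\dot{\tilde{\q r}}_i=\frac12\q\eta_i\tilde{\q r}_i$. Then $\tilde{\q r}_i\kk\tilde{\q r}_i^*=\q v_i$ for all $t$, and each $\tilde{\q r}_i$ converges exponentially. The limits send $\kk$ to the same vector. After multiplying each $\tilde{\q r}_i$ on the right by a constant unit complex number, we may assume that the limits are equal. Then $c_{ij}(t)=\alpha(\tilde{\q r}_i^*\tilde{\q r}_j)^2$ tends to $1$ exponentially. These functions have been chosen using only $\q g(0)$.

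\emph{Headings.} Write $\q r_i=\tilde{\q r}_ie^{\kk\theta_i/2}$. Then $\dot\theta_i$ is the $\kk$ coefficient of $\q\omega_i$, and $\alpha(\q r_{ij})^2=c_{ij}e^{\kk(\theta_j-\theta_i)}$. For $z_i=\exp(p^{(2)}_i+\kk\theta_i)$, protocol \eqref{eq:common} gives
\begin{equation}\label{eq:z}
\dot z_i=z_i\sum_ja_{ij}\Big(e^{\Delta^{(2)}_{ij}}\alpha(\q r_{ij})^2-1\Big)=\sum_ja_{ij}\big(c_{ij}(t)z_j-z_i\big).
\end{equation}
Conversely, a solution of this linear system defines $(p^{(2)}_i,\theta_i)$ for as long as no $z_i$ vanishes. Apply Lemma~\ref{lem:linear} with $d=2$ and $\q E_{ij}=a_{ij}(c_{ij}-1)$. We obtain $\inf_{i,t}|z_i(t)|>0$ for almost every $z(0)$, and this again holds along every bounded solution. In that case the $z_i$ converge exponentially to a common nonzero limit. The coordinates $p^{(3)}_i$ follow linear consensus, so all poses converge exponentially to one pose.

The initial conditions with bounded solutions form a Borel set, and $\q g(0)$ is the projection of a smooth fiber bundle on the space of initial poses. Fubini's theorem completes the proof.
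\end{proof}

\begin{rem}
By Proposition~\ref{prop:ball}, \emph{every} solution that starts in a small ball converges. For fixed graphs the spanning tree is also necessary. Without one there are two disjoint groups of agents that observe nobody outside their own group, and Proposition~\ref{prop:ball} keeps them in disjoint balls for an open set of initial conditions. Nor can ``almost'' be dropped for any regular protocol. One agent following a fixed leader would otherwise have a globally asymptotically stable equilibrium on $\mathrm{SE}(3)$, which is impossible under continuous feedback \cite{bhat}.
\end{rem}

\subsection{Line Consensus}

Without common axes, coordinates of $\q p_j-\q p_i$ cannot be used as above. We first bring the agents' lines together, which leaves the displacement along the lines free for the second stage. Consider
\begin{equation}\label{eq:lines}
\dot{\tilde{\dq x}}_i=\tfrac12\dq\eta_i\tilde{\dq x}_i,\qquad
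\dq\eta_i=\sum_ja_{ij}\,\dq l_i\times\dq l_j,\qquad
\dq l_i=\tilde{\dq x}_i\kk\tilde{\dq x}_i^* .
\end{equation}
Then $\dot{\dq l}_i=\dq\eta_i\times\dq l_i=\sum_ja_{ij}(\dq l_j-\ip{\dq l_i,\dq l_j}\dq l_i)$. Separating the primal and dual parts, and using $\ip{\q v_i,\q m_i}=0$, we get
\begin{align}
\dot{\q v}_i&=\sum_ja_{ij}\big(\q v_j-\ip{\q v_i,\q v_j}\q v_i\big),\label{eq:sphere}\\
\dot{\q m}_i&=\sum_ja_{ij}\Big(\q m_j-\q m_i+\tfrac12|\q v_j-\q v_i|^2\q m_i+\ip{\q v_j-\q v_i,\q m_j-\q m_i}\q v_i\Big).\label{eq:moment}
\end{align}
Equation \eqref{eq:sphere} is the standard consensus protocol on the two-sphere, and \eqref{eq:moment} is linear in the moments. Hence solutions of \eqref{eq:lines} exist for all time. We use the following result of Markdahl, Thunberg and Gon\c{c}alves.

\begin{lem}[{\cite[Theorem~13]{mtg}}]\label{lem:mtg}
If the weights are constant and symmetric and the graph is connected, then the solution of \eqref{eq:sphere} converges to consensus for almost every initial condition in $(\mathbb S^2)^n$.
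\end{lem}

\begin{lem}\label{lem:lines}
Let the network be uniformly rooted, and suppose that at some time all $\q v_i$ lie in a common open hemisphere. Then each $\tilde{\dq x}_i$ in \eqref{eq:lines} converges exponentially, and all the limits have the same line.
\end{lem}

\begin{proof}
The argument for the directions is standard; see \cite{thunbergSE3,lifting} for related ones. Let $\q h$ be a unit vector with $c_i=\ip{\q h,\q v_i}>0$ for all $i$ at some time. At an index minimizing $c_i$ we have $\dot c_i=\sum_ja_{ij}(c_j-\ip{\q v_i,\q v_j}c_i)\ge0$. So all $c_i$ stay between a positive constant and $1$ from that time on. The vectors $\q u_i=\q v_i/c_i$ satisfy
\[
\dot{\q u}_i=\sum_ja_{ij}\frac{c_j}{c_i}(\q u_j-\q u_i),
\]
and these weights form a uniformly rooted network. By Lemma~\ref{lem:linear}(a), the $\q u_i$, and hence the $\q v_i=\q u_i/|\q u_i|$, converge exponentially to a common limit.

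Now \eqref{eq:moment} has the form required by Lemma~\ref{lem:linear}, so the moments also converge exponentially to a common limit. Therefore $\dq\eta_i$ decays exponentially. By Gronwall's inequality $\tilde{\dq x}_i$ is bounded, so $\dot{\tilde{\dq x}}_i$ decays exponentially too.
\end{proof}

\subsection{Pose Consensus from Relative Poses}

The \emph{screw protocol} is
\begin{equation}\label{eq:screw}
\dq\xi_i=\sum_ja_{ij}\Big(\kk\times(\dq x_{ij}\kk\dq x_{ij}^*)+\ax{W(\dq x_{ij})-1}\Big).
\end{equation}
By Lemma~\ref{lem:W} it is regular and frame-free.

\begin{thm}\label{thm:screw}
Let the network be uniformly rooted. Fix initial lines for which the solution of \eqref{eq:sphere} lies in an open hemisphere at some time. Among the initial poses with these lines, almost every one gives a bounded solution of \eqref{eq:screw}, and each bounded solution reaches consensus exponentially. Consequently, \eqref{eq:screw} reaches consensus exponentially
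\begin{enumerate}
\item[(i)] from almost every initial condition, if the weights are constant and symmetric and the graph is connected;
\item[(ii)] from almost every initial condition whose directions $\q v_i(0)$ lie in a common open hemisphere, if the network is uniformly rooted.
\end{enumerate}
\end{thm}

\begin{proof}
Take a solution $\tilde{\dq x}$ of \eqref{eq:lines} with the given initial lines. By Lemma~\ref{lem:lines}, the limits of the $\tilde{\dq x}_i$ differ by axial screws on the right. Multiplying each $\tilde{\dq x}_i$ on the right by a constant axial screw gives another solution of \eqref{eq:lines} with the same lines. We may thus assume that the limits are equal. Then
\[
c_{ij}(t)=W(\tilde{\dq x}_i^*\tilde{\dq x}_j)
\]
tends to $1$ exponentially.

Every initial condition with the given lines has the form $\dq x_i(0)=\tilde{\dq x}_i(0)\dq s_i(0)$ with axial screws $\dq s_i(0)$. The numbers $W(\dq s_i(0))\in\mathbb C\setminus\{0\}$ are smooth coordinates on this set of poses. We look for the solution in the form $\dq x_i=\tilde{\dq x}_i\dq s_i$, with $\dq s_i(t)$ axial. Then $\dq x_i$ has the line $\dq l_i$ and
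\[
\dot{\dq x}_i=\tfrac12\dq\eta_i\dq x_i+\tilde{\dq x}_i\dot{\dq s}_i .
\]
Since $\dq x_i^*(\dq l_i\times\dq l_j)\dq x_i=\kk\times(\dq x_{ij}\kk\dq x_{ij}^*)$, the first term accounts for the cross products in \eqref{eq:screw}. So \eqref{eq:screw} holds if and only if $\dot{\dq s}_i=\frac12\dq s_i\ax{\sum_ja_{ij}(W(\dq x_{ij})-1)}$.

Put $z_i=W(\dq s_i)$. Lemma~\ref{lem:W}(a) gives
\[
W(\dq x_{ij})=W(\dq s_i^*\,\tilde{\dq x}_i^*\tilde{\dq x}_j\,\dq s_j)=z_i^{-1}c_{ij}z_j .
\]
By Lemma~\ref{lem:W}(b), the equation for $\dq s_i$ is therefore equivalent to
\begin{equation}\label{eq:z2}
\dot z_i=\sum_ja_{ij}\big(c_{ij}(t)z_j-z_i\big).
\end{equation}
The coefficients of this linear system do not depend on $z(0)$. Its solution gives the solution of \eqref{eq:screw} for as long as no $z_i$ vanishes.

The curves $\tilde{\dq x}_i$ are bounded, the $z_i$ are bounded by Lemma~\ref{lem:linear}(a), and the displacement of $\dq s_i$ is $\log|z_i|$. Hence the solution of \eqref{eq:screw} is bounded exactly when $\inf_{i,t}|z_i(t)|>0$. By Lemma~\ref{lem:linear}(b) this holds for almost every $z(0)$. In that case the $z_i$ converge exponentially to a common nonzero limit. The $\dq s_i$ then converge exponentially to limits that agree up to sign, and so do the $\dq x_i$.

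Poses form a smooth fiber bundle over lines, and lines form one over directions. Thus (ii) follows from Fubini's theorem, and (i) follows from Fubini's theorem and Lemma~\ref{lem:mtg}.
\end{proof}

In (ii) there is no condition on the headings about the axes. For example, it applies to vehicles whose $\kk$-axes all point above the horizon.

\begin{rem}\label{rem:tail}
The proof also estimates the excursions. Fix the network and initial lines as in Theorem~\ref{thm:screw}, and a compact set of initial poses with these lines. By Lemma~\ref{lem:linear}(b), those for which some position leaves the ball of radius $R$ have measure $O(e^{-R})$.
\end{rem}

\begin{cor}\label{cor:memory}
Let each agent store and share one scalar $\sigma_i$, with
\[
\dot\sigma_i=\sum_ja_{ij}\big(e^{\sigma_j-\sigma_i}\ip{\q v_i,\q v_j}-1\big),
\]
and replace $a_{ij}$ in \eqref{eq:screw} by $b_{ij}=a_{ij}e^{\sigma_j-\sigma_i}$. This protocol needs no common frame. On every uniformly rooted network it reaches consensus exponentially for almost every choice of the initial poses and scalars.
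\end{cor}

\begin{proof}
The directions follow \eqref{eq:sphere} with the weights $b_{ij}$, so $\q g_i=e^{\sigma_i}\q v_i$ satisfies \eqref{eq:g}. For almost every $\q g(0)$, the $\q g_i$ stay away from zero and converge to a common limit. The $b_{ij}(t)$ then form a uniformly rooted network determined by $\q g(0)$, and the directions enter an open hemisphere. Apply Theorem~\ref{thm:screw} to this network, and then Fubini's theorem.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section the network is the ring with $a_{i,i+1}=a_{i,i-1}=1$, with indices taken modulo $n\ge3$. We denote its Laplacian by $\q L$.

Under the screw protocol, agents that differ only in heading move apart along their common axis. Our first result shows that some such detour is necessary. It is a robust form of the classical stability of twisted states \cite{wiley}.

\begin{prop}\label{prop:detour}
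Consider a regular frame-free protocol. For every sufficiently large $n$ there are $\eta>0$ and a neighborhood $U$ of the configuration $\dq x_j=\dq s(2\pi j/n,0)$ with the following property. If a solution starts in $U$ and reaches consensus, then at some time the positions or the directions of two neighbors differ by more than $\eta$.
\end{prop}

\begin{proof}
Let $f(\theta)$ be the $\kk$ coefficient of the angular part of $F(1,\dq s(\theta,0))$. Regularity gives $f'(0)=1$. Fix $n$ so large that $f'(\pm2\pi/n)>0$. The constants below may depend on $n$.

Suppose that neighboring positions and directions always differ by at most $\eta$. Then $\dq x_{i,i+1}=\pm\dq s(\theta_i,0)+O(\eta)$, where $\theta_i=\arg(\alpha(\q r_{i,i+1})^2)$. Differentiating $\alpha(\q r_{i,i+1})$ shows that $\dot\theta_i$ is the $\kk$ coefficient of $\q\omega_{i+1}-\q\omega_i$, up to $O(\eta)$. Hence
\[
\dot\theta_i=f(\theta_{i+1})+f(-\theta_i)-f(\theta_i)-f(-\theta_{i-1})+O(\eta).
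\]
Let $e_i=\theta_i-2\pi/n$, and let $|e|$ be the Euclidean norm. The product of the relative attitudes around the ring is the identity, so $\sum_ie_i=O(\eta)$ while $|e|$ is small. Put $\gamma=\frac12(f'(2\pi/n)+f'(-2\pi/n))$, and let $\lambda>0$ be the smallest nonzero eigenvalue of $\q L$. Then
\[
\tfrac{d}{dt}\tfrac12|e|^2=-\gamma\sum_i(e_{i+1}-e_i)^2+O(|e|^3+\eta|e|)
\le-\gamma\lambda|e|^2+O(|e|^3+\eta|e|+\eta^2).
\]
Choose $\delta<\pi/n$ small, and then $\eta$ much smaller than $\delta$. The right-hand side is negative when $|e|=\delta$. A solution with $|e(0)|<\delta$ therefore keeps $\theta_i>\pi/n$ and does not reach consensus.
\end{proof}

Thus a regular frame-free protocol cannot converge almost globally on all rings if, for arbitrary headings, it keeps nearly equal positions nearly equal and nearly equal directions nearly equal. The screw protocol keeps coincident lines coincident and gives up only the displacement along them.

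Our second result bounds the amount of motion. It allows absolute measurements and any coupling. Suppose that all neighbors differ by rotations of less than $\pi$. The sign of $\prod_i\operatorname{Re}\q r_{i,i+1}$ does not depend on the representatives, and we call the configuration \emph{twisted} if it is negative. Let
\[
M(t)=\max_i|\zeta(\dq x_{i,i+1}(t))|,\qquad S(t)=\max_i|\dq\xi_i(t)| .
\]

\begin{thm}\label{thm:log}
For each regular protocol there are $c,\mu_0>0$, independent of $n$, with the following property. Every solution on the ring that starts from a twisted configuration with $M(0)\le\mu_0$ and reaches consensus satisfies
\[
\int_0^\infty S(t)\,dt\ \ge\ c\left\lfloor\log_2\frac{\mu_0}{M(0)}\right\rfloor .
\]
In particular, the integral is $\Omega(\log n)$ when $M(0)=O(1/n)$.
\end{thm}

\begin{proof}
Let $\q w_i=\zeta(\dq x_{i,i+1})$ and $(\nabla\q y)_i=\q y_{i+1}-\q y_i$. We use regularity, the expansion $\zeta(\dq x^*)=-\zeta(\dq x)+O(|\zeta(\dq x)|^2)$, and \eqref{eq:edge}. They give $\mu_0\le1$ and $C>0$, independent of $n$, such that while $M\le\mu_0$
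\[
\dq\xi_i=\q w_i-\q w_{i-1}+\q b_i,\qquad
\dot{\q w}=\nabla\dq\xi+\q h,\qquad
\|\q b\|\le CM^2,\qquad\|\q h\|\le CMS .
\]
In particular, $\dot{\q w}=-\q L\q w+\nabla\q b+\q h$.

We claim that each doubling of $M$ has a fixed cost. Suppose that $M(t_0)=m/2$, that $M(t_1)=m\le\mu_0$, and that $M\le m$ on $[t_0,t_1]$. Put
\[
\Lambda=\int_{t_0}^{t_1}S\,dt,\qquad\tau=(8Cm)^{-2},\qquad s=\max\{t_0,\,t_1-\tau\}.
\]
We use the first equation for $\dot{\q w}$ on $[t_0,s]$ and the second on $[s,t_1]$:
\[
\q w(t_1)=e^{-(t_1-s)\q L}\left(\q w(t_0)+\nabla\int_{t_0}^s\dq\xi\,dt+\int_{t_0}^s\q h\,dt\right)
+\int_s^{t_1}e^{-(t_1-t)\q L}(\nabla\q b+\q h)\,dt .
\]
The term containing $\dq\xi$ vanishes unless $t_1-s=\tau$. By Fact~\ref{fact:heat} in \ref{app},
\[
m\le\frac m2+\frac{\Lambda}{\sqrt\tau}+Cm\Lambda+2\sqrt\tau\,Cm^2=\frac{3m}{4}+9Cm\Lambda .
\]
Thus $\Lambda\ge c$ with $c=1/(36C)$, which proves the claim.

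While $M\le\mu_0$, no $\operatorname{Re}\q r_{i,i+1}$ vanishes, so the configuration remains twisted. Configurations near consensus are not twisted, so $M$ must reach $\mu_0$. Apply the claim between the first times at which $M$ equals $M(0),2M(0),4M(0),\dots$, for as long as these values are at most $\mu_0$.
\end{proof}

\section{Consensus-Based Formation Control}\label{sec:formation}

The reduction of formation control to consensus in \cite{savino} carries over. Let $\dq\delta_i(t)$ be the desired pose of agent $i$ relative to the center of the formation, assumed continuously differentiable. The agent's estimate of the center is $\dq x_{c,i}=\dq x_i\dq\delta_i^*$.

\begin{cor}
Let $\dq\xi_{c,i}$ be the twist that \eqref{eq:common} or \eqref{eq:screw} assigns to $\dq x_{c,i}$, and let agent $i$ apply
\[
\dq\xi_i=\dq\delta_i^*\dq\xi_{c,i}\dq\delta_i+2\dq\delta_i^*\dot{\dq\delta}_i .
\]
Assume the hypotheses of Theorem~\ref{thm:common} or Theorem~\ref{thm:screw}(i) or (ii), respectively, for the poses $\dq x_{c,i}$. Then, for almost every such initial condition, all $\dq x_i\dq\delta_i^*$ converge exponentially to a common pose.
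\end{cor}

\begin{proof}
Since $\dot{\dq\delta}_i^*=-\dq\delta_i^*\dot{\dq\delta}_i\dq\delta_i^*$, we have
\[
\dot{\dq x}_{c,i}=\tfrac12\dq x_i\dq\xi_i\dq\delta_i^*+\dq x_i\dot{\dq\delta}_i^*=\tfrac12\dq x_{c,i}\dq\xi_{c,i}.
\]
So the estimates follow the consensus protocol. Right multiplication by $\dq\delta_i^*(0)$ preserves null sets.
\end{proof}

Because $\dq x_{c,i}^*\dq x_{c,j}=\dq\delta_i\dq x_{ij}\dq\delta_j^*$, the version based on \eqref{eq:screw} needs only relative poses and the desired offsets of an agent and its neighbors. For mobile manipulators the same conclusion holds as long as each end-effector can realize the commanded twist, an assumption that \cite{savino} also makes.

\section{Example: Untwisting a Ring}\label{sec:example}

This example shows the mechanism, and proves that the order of growth in Theorem~\ref{thm:log} cannot be improved. Place $n\ge5$ agents on a common line, at axial screws $\dq x_j(0)$ with
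\[
z_j(0)=W(\dq x_j(0))=e^{2\pi\kk j/n}-\tfrac12e^{\pi\kk/n}.
\]
These points lie on a unit circle that goes once around the origin, at distance at least $\frac12$ from it. So $M(0)\le4\pi/n$ and the configuration is twisted. For large $n$, every regular protocol that brings it to consensus has $\int S\,dt=\Omega(\log n)$.

Under the screw protocol the line does not move, and \eqref{eq:z2} becomes $\dot z=-\q Lz$. Hence
\[
z_j(t)=\rho(t)\,e^{2\pi\kk j/n}-\tfrac12e^{\pi\kk/n},\qquad
\rho(t)=e^{-(2-2\cos(2\pi/n))t}.
\]
The circle shrinks to its center, and the origin escapes between two neighbors. The same phenomenon produces singularities in the complex viscous Burgers equation \cite{polacik}. Here the agents are discrete, and
\[
|z_j|^2=\rho^2-\rho\cos\frac{(2j-1)\pi}{n}+\frac14
\ \ge\ \Big(\rho-\frac12\cos\frac\pi n\Big)^2+\frac1{n^2},
\]
where we used $\sin(\pi/n)\ge2/n$. Since $|\dq\xi_j|=|\dot z_j/z_j|=|\dot\rho|/|z_j|$,
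\[
\int_0^\infty S\,dt\le\int_{-1}^{1}\frac{du}{\sqrt{u^2+n^{-2}}}\le2\log(2n+1).
\]
The screw protocol is therefore optimal on this configuration among regular protocols, up to a factor independent of $n$ for each competing protocol. Each $z_j$ moves along a segment that misses the origin, so every agent turns to the final heading the short way, through less than $\pi$.

\section{Conclusion}\label{sec:conclusion}

Almost global pose consensus on directed graphs with a spanning tree does not require unwinding, discontinuities or controller states. With the measurements used in \cite{savino}, an analytic static protocol achieves it, also on uniformly rooted switching networks. On fixed connected undirected graphs a smooth static protocol achieves it from relative poses alone. In both cases translations take the place of auxiliary variables. On twisted rings whose neighbors start $O(1/n)$ apart, every regular protocol must spend motion of order at least $\log n$, and this order is attained.

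The models are kinematic and fully actuated. Speeds and excursions can be arbitrarily large near the exceptional sets, and we have not treated saturation, noise or delays. Proposition~\ref{prop:detour} does not exclude decoupled protocols that drive nearly parallel axes apart.

We have also not decided whether a regular frame-free protocol can converge almost globally on every directed graph with a spanning tree. By Theorem~\ref{thm:screw}, the only obstacle for the screw protocol is the direction dynamics \eqref{eq:sphere}. Sidorenko and Thunberg \cite{sidorenko} recently found attracting rotations for a discrete-time counterpart of these dynamics on strongly connected graphs, which suggests that a different first stage would be needed.

\appendix
\section{Auxiliary facts and proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $\q E(t)$ be the block matrix with entries $\q E_{ij}(t)$, with the operator norm induced by $\|\cdot\|$. Variation of constants gives
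\[
\q y(t)=\q\Psi(t,s)\q y(s)+\int_s^t\q\Psi(t,u)\q E(u)\q y(u)\,du .
\]
By Gronwall's inequality, $\|\q y(t)\|\le\|\q y(s)\|\exp\int_s^t\|\q E\|$, so $\q y$ is bounded by a constant times $\|\q y(0)\|$. By \eqref{eq:moreau},
\[
D(\q y(t))\le Ke^{-\lambda t}D(\q y(0))+2K\int_0^te^{-\lambda(t-u)}\|\q E(u)\|\,\|\q y(u)\|\,du .
\]
Hence $D(\q y(t))$, and therefore $\|\dot{\q y}(t)\|$, is at most $Ce^{-\gamma t}\|\q y(0)\|$ for some $C,\gamma>0$ independent of $\q y(0)$. This proves (a).

For (b), let $\q\Phi_i(t)$ be the linear map $\q y(0)\mapsto\q y_i(t)$. The last estimate shows that $t\mapsto\q\Phi_i(t)$ is a curve of finite length, with a limit $\q\Phi_i(\infty)$. For finite $t$ the map $\q\Phi_i(t)$ is onto, because transition matrices are invertible.

The limit is also onto. Choose $s$ with $\exp\int_s^\infty\|\q E\|\le\frac32$. For $\q c\in\mathbb R^d$, consider the solution with $\q y_j(s)=\q c$ for all $j$. Since $\q\Psi(t,s)$ fixes this vector, the two formulas above give
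\[
\|\q y(t)-\q y(s)\|\le|\q c|\Big(\exp\int_s^\infty\|\q E\|-1\Big)\le\tfrac12|\q c| .
\]
So the linear map from $\q c$ to the common limit is injective, and hence onto $\mathbb R^d$.

By compactness of $[0,\infty]$, the $d$-th singular value of $\q\Phi_i(t)$ is bounded below by a positive constant. Choose $O(1/\eta)$ times $t_k$ such that each $\q\Phi_i(t)$ is within $\eta$ of some $\q\Phi_i(t_k)$. If $\|\q y(0)\|\le\rho$ and $|\q y_i(t)|<\eta$, then $|\q\Phi_i(t_k)\q y(0)|<(1+\rho)\eta$ for some $k$. For each $i$ and $k$, these initial conditions have measure $O(\eta^d)$, uniformly in $k$. Summing over $i$ and $k$ proves (b).
\end{proof}

\begin{fact}\label{fact:heat}
For the ring Laplacian, every $n\ge3$ and every $\tau>0$,
\[
\|e^{-\tau\q L}\q y\|\le\|\q y\|,\qquad\|e^{-\tau\q L}\nabla\q y\|\le\tau^{-1/2}\|\q y\| .
\]
\end{fact}

\begin{proof}
Let $\q T$ be the cyclic shift, so that $\nabla=\q T-\q I$ and $e^{-\tau\q L}=e^{\tau(\q T^{-1}-\q I)}e^{\tau(\q T-\q I)}$. Both factors are stochastic, which gives the first bound. With the Poisson weights $\pi_k=e^{-\tau}\tau^k/k!$,
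\[
e^{\tau(\q T-\q I)}(\q T-\q I)=\sum_{k\ge0}\pi_k\Big(\frac k\tau-1\Big)\q T^k .
\]
The Poisson distribution has mean and variance $\tau$. By the Cauchy--Schwarz inequality, $\sum_k\pi_k|k/\tau-1|\le\tau^{-1/2}$.
\end{proof}

\end{document}
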